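# A square-root barrier for few-query inference with many possible corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inference setting of Feige, Mansour and Schapire, a learner sees an adversarially corrupted input, queries the target function, and predicts the label of the original input. When the corruption graph has constant degree, polynomially many queries in the dimension $n=\log|\mathcal X|$ suffice for near optimal error. We show how far this guarantee can be extended when the degree bound is removed. Throughout, the learner knows the corruption graph and the input distribution, and only queries to the target are counted.

Suppose that the optimal error is at most $\gamma\le 1/2$. Whenever $\log(q/\gamma)\le\sqrt n/100$, we construct a corruption graph on which every adaptive $q$-query learner has error $\Omega(\min\{1,\sqrt{\gamma n}/\log(q/\gamma)\})$ for some such target. In particular, coming within $1/100$ of the optimal error can require $2^{\Omega(\sqrt n)}$ queries, even for uniformly distributed inputs.

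Conversely, for every corruption graph and distribution, a single query suffices for error $\sqrt{\gamma n}$. Thus, when $q$ and $1/\gamma$ are polynomial in $n$, the best worst-case guarantee is $\min\{1,\sqrt{\gamma n}\}$ up to a factor $O(\log n)$. We also bound the number of queries that suffice to improve on the square root. Our upper bounds concern queries, not running time.

## 1. Introduction

Imagine an insurer that approves claims according to a complicated rule, which an auditor can evaluate on any claim he writes down. A small fraction of the claims originate in unreliable offices, each of which can alter a few known fields of its own claims. The remaining claims cannot be altered, but they can be rerouted so that they appear to come from an unreliable office. The auditor knows all of this, and he knows the distribution of claims. Given a claim that may have been tampered with, how many evaluations of the rule does he need in order to decide it about as well as someone who knows the entire rule?

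Feige et al. (2015) modeled such questions as a zero-sum game between a learner and an adversary. They assumed that each input has at most $m$ corruptions, and that each corrupted input has at most $m$ possible origins. For constant $m$ and $\epsilon$ they obtained an $\epsilon$-optimal learner whose running time is polynomial in $n=\log|\mathcal X|$. However, an adversary who controls $d$ binary fields already has $2^d$ options. We ask what a learner with few queries can guarantee when $m$ is unrestricted.

One might hope that little is lost, since the corruption graph is public and the only hidden information is one bit per input. Our main result rules this out. Let $\gamma\le1/2$ be an upper bound on the optimal error. If $\log(q/\gamma)\le\sqrt n/100$, there is a corruption graph on which every $q$-query learner can be forced to have error

$$\Omega\left(\min\left\{1,\ \frac{\sqrt{\gamma n}}{\log(q/\gamma)}\right\}\right)$$

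(Theorem 5). The distribution is uniform and the target is a DNF formula. It follows that near optimal inference can require $2^{\Omega(\sqrt n)}$ queries. It also follows that a learner with polynomially many queries can be forced to have constant error when the optimal error is only $O(\log^2n/n)$.

Both the square root and the dependence on the dimension are of the right order. For every corruption graph and distribution there is a learner that makes one query and has error at most $\sqrt{\gamma n}$ (Theorem 9). So, in the worst case over corruption graphs and for $\gamma\ge1/\mathrm{poly}(n)$, polynomially many adaptive queries improve on one query by a factor of at most $O(\log n)$.

Finally, we consider the cost of reducing the error to $\sqrt{\gamma n}/\kappa$. For large $n$, $\gamma\le1/n$ and $1\le\kappa\le\sqrt n$, the number of queries needed lies between $\gamma\,2^{\Omega(\kappa)}$ and $\exp(O(\kappa^4\log^2(1/\gamma)))$ (Corollary 11). The learners in our upper bounds come from the minimax theorem, and we do not claim that they are computationally efficient.

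### Related work

The closest work is Feige et al. (2015) and its multiclass extension (Feige et al., 2018). Both give local algorithms whose cost depends on degree bounds.

The dependence on the degree $\Delta$ has been studied extensively for local computation of matchings. Yoshida et al. (2012) estimate the matching size with $\Delta^{O(1/\epsilon^2)}$ probes. For bipartite graphs, Cohen and Roghani (2026) improve this to $\Delta^{O(1/\epsilon)}$, also for computing the matching locally. Parnas and Ron (2007) proved a lower bound of $\Omega(\Delta)$, and Behnezhad et al. (2023) raised it to $\Delta^{\Omega(1/\epsilon)}$ for a wide range of degrees. These lower bounds, like the one in Appendix D.1 of Feige et al. (2015), hide a random graph and charge for probing its edges. They do not apply to a learner who is given the corruption graph. For such a learner, we know of no published lower bound that is superpolynomial in $n$ at constant additive error.

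A known graph with hidden labels also arises in monotonicity testing over posets (Fischer et al., 2002). For example, Chen et al. (2024) show that nonadaptive tolerant testing on the hypercube requires $2^{\Omega(n^{1/4})}$ queries. That task is to estimate a distance, whereas ours is to predict, and our lower bound allows adaptivity.

We use several existing ideas. The hard target is a variant of the random DNF of Talagrand (1996), which Belovs and Blais (2016) used for adaptive testing lower bounds. Its terms are placed on the polynomial design of Nisan and Wigderson (1994). The use of a few high-degree decoys goes back at least to Parnas and Ron (2007). Random partitions were used to make Euclidean classifiers robust by Głuch and Urbanke (2020). Our partitions use no geometry, and we analyze them by the information-gain argument of Haussler et al. (1994), with the roles of inputs and functions exchanged. Section 5 adapts the multiplicative weights algorithm from the learning setting of Feige et al. (2015), followed by a majority vote as in Ahmadi et al. (2024).

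## 2. Model

An *instance* consists of finite sets $\mathcal X$ and $\mathcal Z$, a distribution $D$ over $\mathcal X$, and a nonempty set $\rho(x)\subseteq\mathcal Z$ of corruptions for each $x\in\mathcal X$. It has *dimension at most $n$* if $|\mathcal X|\le2^n$. Its *degree* $m$ is the largest size of a set $\rho(x)$ or $\rho^{-1}(z)$. Logarithms are to base 2.

For a target $f:\mathcal X\to\{0,1\}$ and a policy $h:\mathcal Z\to[0,1]$, the error and the optimal error are

$$\mathcal L_f(h)=E_{x\sim D}\Big[\max_{z\in\rho(x)}|h(z)-f(x)|\Big],\qquad OPT(f)=\min_h\mathcal L_f(h).$$

Inputs of probability zero affect neither quantity, so we assume that $D$ has full support.

A *$q$-query learner* $A$ is a randomized algorithm that may depend arbitrarily on the instance. Given $z$, it evaluates $f$ on at most $q$ adaptively chosen inputs and outputs a number in $[0,1]$. We write $A^f(z)$ for its expected output. Its error on $f$ is $\mathcal L_f(A^f)$. It is *$\epsilon$-optimal* if this is at most $OPT(f)+\epsilon$ for every $f$.

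One could instead fix a random seed for all predictions, reveal it to the adversary, and average the error over the seed. Since $\mathcal L_f$ is convex, this can only increase the error. Our lower bound therefore covers that variant as well.

We will use the existence of a deterministic optimal policy, which does not depend on a degree bound.

**Proposition 1 (Feige et al., 2015, Corollary 7)** *For every $f$ there are a policy $h_f:\mathcal Z\to\{0,1\}$ and a set $B_f\subseteq\mathcal X$ with $D(B_f)=OPT(f)$, such that $h_f(z)=f(x)$ whenever $x\notin B_f$ and $z\in\rho(x)$.*

## 3. A lower bound for adaptive learners

We first describe the corruption graph (Section 3.1). We then define a random target and show that it usually admits a policy with very small error (Section 3.2). Finally, we show that a learner with few queries has much larger error (Section 3.3).

Fix the number of queries $q\ge1$. The construction has positive integer parameters $d$ and $r$, and three parameters $b$, $1/\epsilon$ and $1/\beta$ that are powers of two. Let $M=b^r$. We assume that

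$$d\le b,\qquad M2^{-d}\le\beta\le\epsilon\le\tfrac1{32},\qquad \beta M\ge q/\epsilon^2. \tag{1}$$

Let $K=\epsilon2^d/(\beta M)$. This is a positive integer, and

$$M\beta K2^{-d}=\epsilon,\qquad qK2^{-d}\le\epsilon^3. \tag{2}$$

### 3.1. The corruption graph

The attributes form a binary table with $d$ rows and $b$ columns. Columns are indexed by the field $\mathbb F_b$, and rows by $d$ distinct elements of $\mathbb F_b$. A *type* is a polynomial $t$ over $\mathbb F_b$ of degree less than $r$, so there are $M$ types. Type $t$ selects one position from each row:

$$T_t=\{(i,t(i)): i\text{ is a row}\}.$$

For a table $u$, let $u|_t\in\{0,1\}^d$ be its restriction to $T_t$.

There are $M/\epsilon$ *tags*. We identify $M$ of them with the types and call the others *ordinary*. An uncorrupted input consists of a table and a tag, and $D$ is uniform. A corrupted input consists of a table and a type. The adversary has the following options.

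1. If the tag is a type $t$, it may rewrite the positions in $T_t$. That is, $\rho(u,t)=\{(v,t): v\text{ agrees with }u\text{ outside }T_t\}$.
2. If the tag $w$ is ordinary, it may replace the tag by any type. That is, $\rho(u,w)=\{(u,t): t\text{ is a type}\}$.

Inputs of the first kind are called *vulnerable*, and they have total probability $\epsilon$. The dimension is $db+\log(M/\epsilon)$, and the degree is at most $2^d+M/\epsilon$.

The only property of the sets $T_t$ that we need is that they rarely overlap.

**Lemma 2** *For every type $t'$,*
$$\sum_{t\ne t':\ T_t\cap T_{t'}\neq\emptyset}2^{|T_t\cap T_{t'}|}\le\frac{4Md}{b}.$$

**Proof** Each summand is at most $2(2^{|T_t\cap T_{t'}|}-1)$, which is twice the number of nonempty sets of rows on which $t$ and $t'$ agree. Fix a set of $j\ge1$ rows. At most $Mb^{-j}$ types $t\ne t'$ agree with $t'$ on this set. For $j<r$ this follows by interpolation, and for $j\ge r$ there are no such types. Hence the sum is at most $2M((1+1/b)^d-1)$, which is at most $4Md/b$ because $d\le b$. ■

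### 3.2. A random target with small optimal error

Each type is independently *rich* with probability $\beta$, and is *poor* otherwise. For each type $t$ we also draw independent uniform patterns $p_{t,1},\dots,p_{t,K}\in\{0,1\}^d$. A table $u$ *satisfies the term* $(t,i)$ if $u|_t=p_{t,i}$. The term is *active* if $i=1$ or $t$ is rich. The target ignores the tag:

$$f(u,w)=1\quad\text{iff}\quad u\text{ satisfies an active term}.$$

The single active term of a poor type is a decoy. It accounts for very few positive inputs, yet every vulnerable input of that type can be rewritten to satisfy it. A good policy disregards the decoys and follows the terms of the rich types.

**Lemma 3** *With probability at least $1-\epsilon^2$,*
$$OPT(f)\le 2\beta+\frac{8\epsilon^2d}{b}.$$

**Proof** By Chebyshev's inequality, there are more than $2\beta M$ rich types with probability at most $1/(\beta M)\le\epsilon^2$. Suppose that there are at most $2\beta M$. Let $g(v)=1$ iff $v$ satisfies a term of a rich type, and consider the policy $h(v,t)=g(v)$. It can err on a corruption of $(u,w)$ only in the following cases.

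1. The table $u$ satisfies the active term of a poor type. This has probability at most $M2^{-d}\le\beta$.
2. The tag $w$ is a rich type. This has probability at most $2\beta\epsilon\le\beta$.
3. The tag $w$ is a poor type $t$, and $g$ is not constant on the tables that agree with $u$ outside $T_t$.

In the third case, some term $(t',i)$ of a rich type is satisfied by one of these tables and not by another. Then $t'\ne t$, the sets $T_t$ and $T_{t'}$ intersect, and $u$ agrees with $p_{t',i}$ on $T_{t'}\setminus T_t$. For fixed $t,t',i$, the last event has probability $2^{-d+|T_t\cap T_{t'}|}$. Each tag has probability $\epsilon/M$. By Lemma 2 and Eq. (2), the third case therefore has probability at most

$$2\beta M\cdot K2^{-d}\cdot\frac{\epsilon}{M}\cdot\frac{4Md}{b}=\frac{8\epsilon^2d}{b}.\qquad■$$

### 3.3. A policy for the adversary

Suppose that the learner receives $(v,t)$, where $v$ satisfies an active term of type $t$. It should predict 1 if $t$ is rich and 0 if $t$ is poor. To tell these cases apart it has to find a second term of type $t$, which is unlikely within $q$ queries. Always predicting 1 loses most of the vulnerable inputs, and always predicting 0 loses most of the positive inputs. Either choice costs about $\epsilon$. The square root arises because the main term in Lemma 3 is proportional to $\epsilon^2$.

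**Lemma 4** *Every $q$-query learner $A$ satisfies $E_f[\mathcal L_f(A^f)]\ge\epsilon(1-8\epsilon)$.*

**Proof** For a type $t$, consider the following experiment. Draw a uniform table $v$ and set $p_{t,1}=v|_t$. Draw all other patterns, and the status of all other types, independently as before. Let $f^-$ be the resulting target when $t$ is declared poor, and $f^+$ the target when $t$ is declared rich. Define

$$\alpha_t^-=E[A^{f^-}(v,t)],\qquad\alpha_t^+=E[A^{f^+}(v,t)].$$

Run $A$ on $(v,t)$ with both targets, using the same coins. The run with $f^-$ is independent of $p_{t,2},\dots,p_{t,K}$. So the probability that one of its queries satisfies one of the terms $(t,2),\dots,(t,K)$ is at most $qK2^{-d}$. If none does, the two runs coincide. By Eq. (2),

$$\alpha_t^+-\alpha_t^-\le\epsilon. \tag{3}$$

We will also use that, for any fixed table, the expected number of active terms it satisfies is at most

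$$M(1+\beta K)2^{-d}\le2\epsilon. \tag{4}$$

*Vulnerable inputs.* Fix a type $t$ and condition on its being poor. The adversary maps $(u,t)$ to $(v,t)$, where $v$ is obtained from $u$ by writing $p_{t,1}$ on $T_t$. For uniform $u$, the pair $(f,v)$ has the same distribution as $(f^-,v)$ in the experiment. The loss is at least $A^f(v,t)-f(u,t)$. Conditioning on $t$ being poor can only remove active terms, so by Eq. (4) the expected loss is at least $\alpha_t^--2\epsilon$. The vulnerable inputs therefore contribute at least

$$\frac{\epsilon}{M}\sum_t(1-\beta)(\alpha_t^--2\epsilon)\ \ge\ \frac{\epsilon}{M}\sum_t(\alpha_t^--3\epsilon) \tag{5}$$

to the expected error.

*Inputs with ordinary tags.* Let $u$ be uniform, and let $G_{t,i}$ be the event that $t$ is rich and $u$ satisfies $(t,i)$. This event has probability $\beta2^{-d}$. The patterns of a rich type play symmetric roles, so conditioned on $G_{t,i}$ the pair $(f,u)$ has the distribution of $(f^+,v)$. Under the same conditioning, $u$ satisfies another active term with probability at most $2\epsilon+K2^{-d}\le3\epsilon$.

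If $G_{t,i}$ holds and $u$ satisfies no other active term, the adversary changes the tag to $t$, and the loss is $1-A^f(u,t)$. These events are disjoint for different pairs $(t,i)$. By Eq. (2), the inputs with ordinary tags contribute at least

$$(1-\epsilon)\sum_tK\beta2^{-d}(1-\alpha_t^+-3\epsilon)\ \ge\ \frac{\epsilon}{M}\sum_t(1-\alpha_t^+-4\epsilon). \tag{6}$$

Adding Eq. (5) and Eq. (6), and applying Eq. (3), gives $\epsilon(1-8\epsilon)$. ■

The targets that violate the bound of Lemma 3 contribute at most $\epsilon^2$ to the expectation in Lemma 4. Hence, for every $q$-query learner, there is a target with

$$OPT(f)\le2\beta+\frac{8\epsilon^2d}{b}\qquad\text{and}\qquad\mathcal L_f(A^f)\ge\epsilon(1-9\epsilon)\ge\frac\epsilon2. \tag{7}$$

Choosing the parameters, which is done in Appendix A, gives our main result.

**Theorem 5** *Let $q\ge1$ be an integer, let $0<\gamma\le1/2$, and suppose that $\log(q/\gamma)\le\sqrt n/100$. There is an instance of dimension at most $n$ and degree at most $(q/\gamma)^{42}$, with $D$ uniform, such that for every $q$-query learner $A$ there is a target $f$ with*

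$$OPT(f)\le\gamma\qquad\text{and}\qquad\mathcal L_f(A^f)\ge\min\left\{\frac1{64},\ \frac{\sqrt{\gamma n}}{1400\log(q/\gamma)}\right\}.$$

**Corollary 6** *Fix $a\ge1$ and let $n$ be sufficiently large.*

1. *There is an instance of dimension at most $n$ on which every $\frac1{100}$-optimal learner makes more than $2^{\sqrt n/1000}$ queries.*
2. *For every $\gamma\in[n^{-a},1/2]$ there is an instance of dimension at most $n$ on which every learner with at most $n^a$ queries has error at least $\min\{1/64,\ \sqrt{\gamma n}/(2800\,a\log n)\}$ on some target with $OPT(f)\le\gamma$.*

**Proof** For the first item take $\gamma=1/1000$ and $q=\lfloor2^{\sqrt n/1000}\rfloor$. For large $n$, Theorem 5 applies and its minimum equals $1/64$, which exceeds $\gamma+1/100$. For the second item take $q=\lfloor n^a\rfloor$, so that $\log(q/\gamma)\le2a\log n$. ■

## 4. A learner that makes one query

We now show that Theorem 5 is tight up to a factor $O(\log(q/\gamma))$. We first reduce to the case where the target is drawn from a known distribution (Section 4.1). We then use independent samples from that distribution to partition the inputs (Section 4.2).

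### 4.1. Reduction to a known distribution over targets

Call a learner *simple* if it is deterministic, nonadaptive, and has outputs in $\{0,1\}$.

**Lemma 7** *Fix an instance and numbers $a,c\ge0$. Suppose that for every distribution $\mu$ over targets there is a random simple $q$-query learner $A$, independent of $f\sim\mu$, with*
$$E[\mathcal L_f(A^f)]\le a\,E[OPT(f)]+c.$$
*Then there is a nonadaptive $q$-query learner whose error is at most $a\,OPT(f)+c$ for every $f$.*

**Proof** Consider the finite zero-sum game in which one player picks a simple $q$-query learner, the other picks $f$, and the first pays $\mathcal L_f(A^f)-a\,OPT(f)$. By assumption, the first player can hold every mixed strategy of the second to at most $c$. By the minimax theorem, some distribution over simple learners pays at most $c$ in expectation against every $f$. Let the learner sample from this distribution. The claim follows from the convexity of $\mathcal L_f$. ■

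### 4.2. Partitioning the inputs by other targets

Fix an instance of dimension at most $n$ and a distribution $\mu$. Let $\bar\gamma=E_{f\sim\mu}[OPT(f)]$. For an integer $j\ge0$, draw $f_1,\dots,f_j$ from $\mu$, independently of each other and of the true target $f$. This costs no queries. Using the policies of Proposition 1, define the *signatures*

$$\varphi(x)=(f_1(x),\dots,f_j(x)),\qquad\psi(z)=(h_{f_1}(z),\dots,h_{f_j}(z)).$$

For every $z\in\rho(x)$, their Hamming distance satisfies

$$\mathrm{dist}(\varphi(x),\psi(z))\le|\{i:x\in B_{f_i}\}|. \tag{8}$$

For $x\sim D$, the right-hand side has expectation $j\bar\gamma$.

A *cell* is a nonempty set of the form $\varphi^{-1}(\sigma)$. From each cell, independently draw a *representative* according to $D$ conditioned on the cell. Let $\tilde f(x)$ be the value of $f$ at the representative of the cell of $x$, and define

$$\eta_j=E\big[D(\{x:\tilde f(x)\ne f(x)\})\big].$$

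If a fresh target is far from constant on the cells, then appending it to the signature reveals a substantial amount of information about $x$. There are only $n$ bits to reveal.

**Lemma 8** *For every $k\ge1$ we have $\sum_{j=0}^{k-1}\eta_j\le n/2$.*

**Proof** Fix $f_1,\dots,f_k$ and let $x\sim D$. By the chain rule for Shannon entropy,

$$\sum_{j=0}^{k-1}H\big(f_{j+1}(x)\mid f_1(x),\dots,f_j(x)\big)=H\big(f_1(x),\dots,f_k(x)\big)\le n.$$

Consider a cell defined by $f_1,\dots,f_j$, on which $f_{j+1}$ equals 1 with conditional probability $p$. Two independent samples from this cell receive different values of $f_{j+1}$ with probability $2p(1-p)$. This is at most half of the binary entropy of $p$. Given $f_1,\dots,f_j$, the functions $f_{j+1}$ and $f$ have the same distribution. Hence $\eta_j$ is at most half of the expectation of the $j$th summand above. ■

**Theorem 9** *For every instance of dimension at most $n$ and every integer $k\ge1$, there is a one-query learner $A$ such that, for every $f$,*

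$$\mathcal L_f(A^f)\le\frac{k-1}{2}\,OPT(f)+\frac n{2k}.$$

*In particular, for every $\gamma>0$ there is a one-query learner with error at most $\sqrt{\gamma n}$ on all targets with $OPT(f)\le\gamma$.*

**Proof** Fix $\mu$, choose $j$ uniformly from $\{0,\dots,k-1\}$, and form the signatures and representatives. Given $z$, the learner queries the representative of the cell with signature $\psi(z)$ and outputs its label. If there is no such cell, it outputs 0.

If $x$ belongs to none of the sets $B_{f_i}$, then by Eq. (8) the learner outputs $\tilde f(x)$ on every corruption of $x$. So, for a given $j$, its expected error is at most $j\bar\gamma+\eta_j$. By Lemma 8, the average over $j$ is at most $(k-1)\bar\gamma/2+n/(2k)$. Lemma 7 gives the first claim. For the second, take $k=\lceil\sqrt{n/\gamma}\,\rceil$. ■

## 5. Improving on the square root with more queries

The one-query learner gives up on $x$ as soon as a corruption can change one bit of its signature. In this section we tolerate $s$ changed bits, which lets us use signatures that are $s$ times longer. A corrupted input may then be consistent with several cells whose labels disagree. We resolve these conflicts by multiplicative weights. The number of rounds is logarithmic in the number of *signatures* that an input can reach, so it does not depend on the number of its corruptions.

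**Theorem 10** *For every instance of dimension at most $n$ and all integers $k\ge2$ and $s\ge1$, there is a nonadaptive learner $A$ that makes $\exp(O(s^2\log^2(ks)))$ queries and satisfies, for every $f$,*

$$\mathcal L_f(A^f)\le(k+4)\,OPT(f)+\frac{3n}{ks}.$$

**Proof** Fix $\mu$. By Lemma 8 there is $j<ks$ with $\eta_j\le n/(2ks)$. Form the signatures, the representatives and $\tilde f$ for this $j$. Let $\mathcal X_0$ consist of the inputs that belong to at most $s$ of the sets $B_{f_i}$. By Markov's inequality, $E[D(\mathcal X\setminus\mathcal X_0)]\le k\bar\gamma$.

Partition $\mathcal Z$ into *blocks* $\mathcal Z_\sigma=\psi^{-1}(\sigma)$. For $x\in\mathcal X_0$ let $N(x)=\psi(\rho(x))$. By Eq. (8), every signature in $N(x)$ is within distance $s$ of $\varphi(x)$. A Hamming ball of radius $s$ in $\{0,1\}^j$ has at most $(j+1)^s$ points, so $|N(x)|\le R:=(ks)^s$. None of $\mathcal X_0$, the blocks, or the sets $N(x)$ depends on $f$.

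*A global policy.* For $g:\mathcal Z\to\{0,1\}$, $x\in\mathcal X_0$ and $\sigma\in N(x)$, let $\ell(g;x,\sigma)=1$ if $g(z)\ne\tilde f(x)$ for some $z\in\rho(x)\cap\mathcal Z_\sigma$, and let $\ell(g;x,\sigma)=0$ otherwise. Start with weights $w_1(x,\sigma)=1$ and run $T=\lceil11\ln R\rceil$ rounds. Round $t$ is as follows.

1. Let $P_t(x,\sigma)=w_t(x,\sigma)/\sum_{\sigma'\in N(x)}w_t(x,\sigma')$.
2. On each block $\mathcal Z_\sigma$, let $g_t$ be the lexicographically first Boolean assignment $g$ that minimizes
$$\sum_{x\in\mathcal X_0:\ \sigma\in N(x)}D(x)P_t(x,\sigma)\,\ell(g;x,\sigma).$$
3. Let $w_{t+1}(x,\sigma)=w_t(x,\sigma)(1+\ell(g_t;x,\sigma))$.

Let $\bar g$ be the pointwise majority of $g_1,\dots,g_T$, with ties broken toward 0.

*Its error.* Let $a_t(x)=\sum_{\sigma\in N(x)}P_t(x,\sigma)\ell(g_t;x,\sigma)$. Comparing $g_t$ with $h_{\tilde f}$ on every block gives

$$\sum_{x\in\mathcal X_0}D(x)a_t(x)\le OPT(\tilde f). \tag{9}$$

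Suppose that $x\in\mathcal X_0$ and that $\bar g(z)\ne\tilde f(x)$ for some $z\in\rho(x)$. Then the weight of $(x,\psi(z))$ doubles in at least $T/2$ rounds. On the other hand, the total weight at $x$ starts at no more than $R$, and round $t$ multiplies it by $1+a_t(x)$. Therefore $2^{T/2}\le R\exp(\sum_ta_t(x))$, and

$$\sum_{t=1}^Ta_t(x)\ge\frac{T\ln2}{2}-\ln R\ge\frac T4.$$

Summing Eq. (9) over the rounds shows that such inputs have total probability at most $4\,OPT(\tilde f)$. Also $OPT(\tilde f)\le OPT(f)+D(\tilde f\ne f)$. Consequently,

$$\mathcal L_f(\bar g)\le D(\mathcal X\setminus\mathcal X_0)+4\,OPT(f)+5\,D(\tilde f\ne f).$$

The expectation of the right-hand side is at most $(k+4)\bar\gamma+3n/(ks)$.

*Computing it locally.* We claim that $g_t$ on $\mathcal Z_\sigma$ is determined by the labels of the representatives whose signatures are within distance $(2t-1)s$ of $\sigma$. Step 2 uses only the values $\tilde f(x)$ and $P_t(x,\sigma)$ for inputs with $\sigma\in N(x)$. These inputs have signatures within distance $s$ of $\sigma$. The value $P_t(x,\sigma)$ is determined by $\tilde f(x)$ and by $g_1,\dots,g_{t-1}$ on the blocks indexed by $N(x)$, all of which are within distance $2s$ of $\sigma$. The claim follows by induction on $t$.

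Thus $\bar g(z)$ can be computed by querying all representatives whose signatures are within distance $2Ts$ of $\psi(z)$. These queries are nonadaptive, and their number is at most $(ks)^{2Ts}=\exp(O(s^2\log^2(ks)))$. Lemma 7 completes the proof. ■

Combining Theorems 5 and 10 bounds the cost of improving on the one-query guarantee by a given factor.

**Corollary 11** *Let $n\ge400$, $0<\gamma\le1/n$ and $1\le\kappa\le\sqrt n$. Let $q^*$ be the least $q\ge1$ such that every instance of dimension at most $n$ has a $q$-query learner with error at most $\sqrt{\gamma n}/\kappa$ on all targets with $OPT(f)\le\gamma$. Then*

$$\gamma\,2^{\kappa/1400}\ \le\ q^*\ \le\ \exp\big(O(\kappa^4\log^2(1/\gamma))\big).$$

**Proof** Let $\lambda=\log(q^*/\gamma)$. If $\lambda>\sqrt n/100$, then $\lambda\ge\kappa/1400$. Otherwise Theorem 5 applies. Since $\gamma n\le1$, its minimum is attained by the second term, and again $\lambda\ge\kappa/1400$.

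For the upper bound let $y=\sqrt{n/\gamma}/(2\kappa)$, so that $y\ge\sqrt n/2\ge10$. Apply Theorem 10 with $k=\lceil y/2\rceil$ and $s=\lceil24\kappa^2\rceil$. Then $k+4\le y$, and each of $(k+4)\gamma$ and $3n/(ks)$ is at most $\sqrt{\gamma n}/(2\kappa)$. Finally, $\log(ks)=O(\log(1/\gamma))$ because $n\le1/\gamma$. ■

We leave open the correct power of $\kappa$ in the exponent.

## Appendix A. Proof of Theorem 5

**Proof** Let $\lambda=\log(q/\gamma)\ge1$ and $d=\lceil40\lambda\rceil$. Then $40\le d\le41\lambda$, and the assumption $\lambda\le\sqrt n/100$ gives $n\ge4d^2$. Choose the remaining parameters in the following order.

1. Let $\epsilon$ be the largest power of two that is at most $\min\{1/32,\ \sqrt{\gamma n}/(8d)\}$. Then
$$\epsilon\ge\min\left\{\frac1{32},\frac{\sqrt{\gamma n}}{16d}\right\}\ge\frac\gamma{32}.$$
2. Let $\beta$ be the power of two in $(\gamma/64,\gamma/32]$. Then $\beta\le\epsilon$.
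3. Let $b$ be the smallest power of two that is at least $\max\{d,\ 16\epsilon^2d/\gamma\}$. Then $b\le2d/\gamma$, and
$$db\le\max\{2d^2,\ 32\epsilon^2d^2/\gamma\}\le n/2.$$
4. Let $M$ be the smallest power of $b$ that is at least $q/(\beta\epsilon^2)$.

The only part of Eq. (1) left to check is $M2^{-d}\le\beta$. We have

$$\frac M\beta\le\frac{bq}{\beta^2\epsilon^2}\le\frac{2^{23}dq}{\gamma^5}\le2^{23+\log d+5\lambda}\le2^d,$$

where the last step uses $5\lambda\le d/8$ and $d\ge40$.

It follows that $M/\epsilon\le2^d$. Hence the dimension is at most $n/2+d\le n$, and the degree is at most $2^{d+1}\le(q/\gamma)^{42}$. By Eq. (7), for every $q$-query learner there is a target with

$$OPT(f)\le2\beta+\frac{8\epsilon^2d}{b}\le\frac\gamma{16}+\frac\gamma2\le\gamma$$

and

$$\mathcal L_f(A^f)\ge\frac\epsilon2\ge\min\left\{\frac1{64},\frac{\sqrt{\gamma n}}{32d}\right\}\ge\min\left\{\frac1{64},\frac{\sqrt{\gamma n}}{1400\lambda}\right\}.\qquad■$$
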